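\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{cited}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\RMT}{\mathfrak{R}^{\star}_{\mathrm{MT}}}
\newcommand{\RGR}{\mathfrak{R}^{\star}_{\mathrm{GR}}}
\newcommand{\RST}{\mathfrak{R}^{\star}_{\mathrm{ST}}}

\title{Unrelated tasks can lower the oracle risk\\ of multi-task kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a perfectly calibrated multi-task kernel ridge estimator should treat unrelated groups of tasks separately. In general it should not. Adding to two tasks a third one, made of independent noise only, can divide the oracle risk by a factor of order $\kappa^{1/3}$, where $\kappa$ is the condition number of the noise covariance. For groups of bounded size this exponent is optimal. We then take white noise, polynomially decaying kernel eigenvalues, and $m$ independent replicates of a Gaussian group of tasks. For every $m_0\geq2$ there is a group for which the multi-task oracle beats the single-task oracle exactly when $m\geq m_0$. Whether it does so for some $m$ is undecidable, and no algorithm can approximate the limit of the oracle risk as $m$ grows.
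\end{abstract}

\tableofcontents

\section{Introduction}

Multi-task methods estimate several regression functions at once, in the hope that the observations made on one task say something about the others. The usual advice is to couple the tasks that resemble each other and to keep the other ones apart. This paper examines the second half of this advice, for kernel ridge regression with perfectly calibrated parameters.

The classical objection to it is due to Stein \cite{stein}: three or more Gaussian means are better estimated jointly, even if they have nothing in common. Stein's effect, however, comes from calibration. The James--Stein estimator \cite{js} uses all the coordinates to learn one shrinkage factor, which is of no use to someone who is given the best factor for each coordinate. One therefore expects the paradox to vanish when oracles are compared.

\medskip

The multi-task ridge estimator \cite{bz,emp} couples $p$ tasks through a positive-definite matrix $M$ of size $p$. Solnon, Arlot and Bach \cite{sab} calibrated $M$ from the data, and Solnon \cite{solnon} compared the oracle risk of a two-parameter family of matrices to the single-task oracle risk. He found a gain for similar tasks and a loss in the presence of an outlier, and he closed by asking which larger sets of matrices should be searched. The first reduction that comes to mind is to put zeros in $M$ between tasks that are unrelated. Sparse task matrices are promoted for this very reason, see for instance \cite{jlhs}. This leads to our question.

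\begin{quote}
\emph{If the tasks split into groups that carry no information about each other, is the best matrix $M$ block diagonal? If it is not, how much is gained, and can one tell when?}
\end{quote}

We have not found this question in the literature, although benefits of unrelated tasks have been discussed in other senses. Caruana \cite{caruana} considered extra tasks as a source of noise in the training of neural networks. Romera-Paredes et al.\ \cite{rabp} used the knowledge that two groups are unrelated to learn their features. Alrashdi, Dhifallah and Sifaou \cite{ads} showed that dissimilar tasks act asymptotically as an additional ridge penalty. These mechanisms supply or learn some regularization. Here, the competitor already uses the best ridge regularization of every group.

\medskip

Our starting point is that the choice of $M$ has the same form as the choice of a projective measurement in quantum decision theory \cite{holevo}, where an auxiliary system is known to help. Several of our tools come from that field. Our first example is modelled on the unambiguous discrimination of two states \cite{ivanovic,peres}. We use projective packings of graphs \cite{roberson} and the graph of a nonlocal game \cite{mrv}. Undecidability is derived from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre,bcv}, which Man\v{c}inska, Spaas and Spirig \cite{mss} have already transferred to independent set games. What we add is a sharp bound for the costs that arise in ridge regression, an exact realization of arbitrary costs by ridge regression, and a reduction in which the single-task oracle stays exactly optimal unless a large packing exists.

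\medskip

We define the model in Section~\ref{sec.model} and express the risk through one matrix-valued function in Section~\ref{sec.risk}. This shows that groups of the kind analysed theoretically in \cite{solnon} never help each other. In Section~\ref{sec.gain} we prove that, in general, the gain is at most $(1+\kappa)\wedge38(q\kappa)^{1/3}$ for groups of size $q$, and that it can exceed $\kappa^{1/3}/310$ with three tasks (Theorem~\ref{thm.gain}). In Section~\ref{sec.pool} we pool independent replicates of one group, under the assumptions of \cite{solnon} on the kernel and on the noise. The number of replicates from which pooling helps can be any integer larger than one (Theorem~\ref{thm.threshold}), and its existence is undecidable (Theorem~\ref{thm.undec}).

\medskip

\noindent The following notations are used.
\begin{itemize}
\item $\mathcal S_p$ and $\mathcal S_p^{++}$ are the sets of real symmetric and of positive-definite matrices of size $p$. We write $A\preceq B$ when $B-A$ is positive semidefinite.
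\item $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
\item All projectors are orthogonal projectors. A \emph{resolution} is a finite family of projectors, possibly null, that sum to the identity. Their pairwise products then vanish.
\item $\mathbf 1$ is the vector of ones, $\otimes$ is the Kronecker product and $a\wedge b=\min(a,b)$.
\end{itemize}

\section{Kernel ridge regression with unrelated groups of tasks}\label{sec.model}

\subsection{Model and estimator}

We work in the fixed-design model of \cite{sab,solnon}. The $n\times p$ matrix $F$ contains the values of $p$ regression functions at $n$ common input points. We observe $Y=F+\Xi$, where the rows of $\Xi$ are independent with distribution $\mathcal N(0,\Sigma)$ and $\Sigma\in\mathcal S_p^{++}$. The signal $F$ is either deterministic, or random, square integrable and independent of $\Xi$. We exclude the case $F=0$ almost surely.

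The kernel matrix $K$ is supposed invertible, with eigenvalues $\gamma_1\geq\dots\geq\gamma_n>0$ and orthonormal eigenvectors $\varphi_1,\dots,\varphi_n$. We write
\[
h_i=F\T\varphi_i\in\R^p\qquad\text{and}\qquad S_i=\E[h_ih_i\T].
\]
Some results use the polynomial decay assumed in \cite{solnon}, always with $\beta>1/2$:
\begin{equation}\tag{$\mathrm H_K(\beta)$}\label{HK}
\forall i\in\{1,\dots,n\},\quad\gamma_i=ni^{-2\beta}.
\end{equation}

Let $y$ and $f$ be the vectors obtained by stacking the columns of $Y$ and $F$. For $M\in\mathcal S_p^{++}$, the ridge estimator minimizes the averaged squared error plus $\sum_{j,\ell}M_{j\ell}\langle g^j,g^\ell\rangle$ over $p$ functions $g^j$ of the reproducing kernel Hilbert space. Its values on the design and its risk are
\[
\widehat f_M=(M^{-1}\otimes K)\big(M^{-1}\otimes K+npI_{np}\big)^{-1}y,
\qquad
\risk(M)=\frac1{np}\E\|\widehat f_M-f\|^2 .
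\]
The matrix $M$ is deterministic. When $F$ is random, an oracle thus knows its law but not its realization.

\subsection{Three oracles}

\begin{definition}
The groups of a partition of $\{1,\dots,p\}$ are \emph{unrelated} if $\Sigma,S_1,\dots,S_n$ are all block diagonal with respect to this partition.
\end{definition}

Suppose the noises of the groups are independent. The groups are then unrelated if their signals are independent and centred. They are also unrelated if their signals are deterministic and are carried by disjoint sets of eigenvectors of $K$. In particular, a task with a null signal is unrelated to all the others.

We denote by $\RMT$, $\RGR$ and $\RST$ the infimum of $\risk(M)$ over, respectively, the whole of $\mathcal S_p^{++}$, its block-diagonal matrices and its diagonal matrices. These are the multi-task, groupwise and single-task oracle risks. The groupwise oracle runs the best multi-task estimator in each group separately. The \emph{gain} is
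\[
G=\RGR\big/\RMT\ \geq1 .
\]

\begin{rem}
In \cite{solnon}, $\RMT$ stands for the infimum over a two-parameter family only. That family does not contain the block-diagonal matrices, so our question has to be asked on the full cone.
\end{rem}

\section{Decomposition of the risk}\label{sec.risk}

For $\lambda\in[0,+\infty]$, let $w_i(\lambda)=\gamma_i/(\gamma_i+n\lambda)$ and
\[
B(\lambda)=\sum_{i=1}^n(1-w_i(\lambda))^2S_i,\qquad
V(\lambda)=\sum_{i=1}^nw_i(\lambda)^2,\qquad
H(\lambda)=B(\lambda)+V(\lambda)\Sigma .
\]
We call $H$ the \emph{risk matrix}. It is block diagonal when the groups are unrelated.

\begin{lemma}\label{lem.risk}
If $pM=\sum_t\lambda_tP_t$, where $(P_t)$ is a resolution, then
\begin{equation}\label{eq.risk}
np\,\risk(M)=\sum_t\tr\big(P_tH(\lambda_t)\big).
\end{equation}
\end{lemma}

\begin{proof}
With $A_\lambda=K(K+n\lambda I_n)^{-1}$, we have $\widehat f_M=\sum_t(P_t\otimes A_{\lambda_t})y$. The squared error is thus $\sum_t\|(A_{\lambda_t}Y-F)P_t\|_F^2$. Finally $\E[(A_\lambda Y-F)\T(A_\lambda Y-F)]=H(\lambda)$.
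\end{proof}

Since $H$ is continuous on $[0,+\infty]$, allowing $\lambda_t\in\{0,+\infty\}$ in \eqref{eq.risk} changes none of the oracle risks. We first record a case where the usual advice is right.

\begin{property}\label{prop.commute}
If the groups are unrelated and the matrices $\Sigma,S_1,\dots,S_n$ commute, then $G=1$.
\end{property}

\begin{proof}
All the $H(\lambda)$ are diagonal in one orthonormal basis $(u_j)$, each vector of which is supported on one group. Let $\lambda_j$ minimize $u_j\T H(\lambda)u_j$, with value $c_j$. Then $H(\lambda)\succeq\sum_jc_ju_ju_j\T$ for all $\lambda$, so that \eqref{eq.risk} is at least $\sum_jc_j$. The block-diagonal resolution $(u_ju_j\T)$, with the parameters $\lambda_j$, attains this value.
\end{proof}

Property~\ref{prop.commute} covers groups of one task, so a gain requires $p\geq3$. When $\Sigma=\sigma^2I_p$, it also covers groups in which the $S_i$ are proportional to one matrix. This is the case of a well-specified Gaussian prior, and of the explicit ``2 points'' and ``1 outlier'' configurations of \cite{solnon}.

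\begin{rem}\label{rem.povm}
If $H$ is block diagonal, a group contributes $\sum_t\tr(E_tH_g(\lambda_t))$ to \eqref{eq.risk}, where $E_t$ and $H_g$ are its diagonal blocks in $P_t$ and $H$. The $E_t$ are positive semidefinite and sum to the identity, but they need not be projectors. The other groups bring no information, yet they enlarge the set of estimators, as an auxiliary system enlarges the set of quantum measurements. For probabilities of success in state discrimination, this advantage is bounded by a constant \cite{ko}. This says nothing of the ratio of two small costs, which is our concern.
\end{rem}

\section{Comparison of multi-task and groupwise oracle risks}\label{sec.gain}

\subsection{Adding a task without signal}

Let $n\geq2$ and $p=3$. The columns of $F$ and the noise covariance are
\begin{equation}\tag{$\mathrm H_{\mathrm{Noise}}$}\label{HN}
f^1=\varphi_1,\qquad f^2=\sqrt n\,\varphi_1+\varphi_n,\qquad f^3=0,\qquad
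\Sigma=\operatorname{Diag}(1,n^{-3/2},n^{-3/2}).
\end{equation}
The groups $\{1,2\}$ and $\{3\}$ are unrelated. The statistician could even draw the third task from a random number generator.

\begin{property}\label{prop.example}
Let $r_K=\min_\lambda\{n(1-w_1(\lambda))^2+V(\lambda)\}$. Under \eqref{HN}, for every $K$,
\[
3n\,\RGR\geq\frac1{10}\qquad\text{and}\qquad3n\,\RMT\leq\frac{4+9r_K}{\sqrt n}.
\]
\end{property}

\begin{proof}
See Appendix~\ref{app.example}.
\end{proof}

\subsection{Order of the largest gain}

By Remark~\ref{rem.povm}, to bound $G$ we have to replace a family $(E_t)$ by a resolution.

\begin{property}\label{prop.round}
Let $H$ be the risk matrix of $q$ tasks whose noise covariance has condition number at most $\kappa$. Let $E_1,\dots,E_T\succeq0$ sum to $I_q$, and let $\lambda_1,\dots,\lambda_T\in(0,+\infty)$. Then
\[
\inf\sum_k\tr\big(P_kH(\mu_k)\big)\leq\big((1+\kappa)\wedge38(q\kappa)^{1/3}\big)\sum_t\tr\big(E_tH(\lambda_t)\big),
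\]
where the infimum is over the resolutions $(P_k)$ of $\R^q$ and the parameters $\mu_k\in[0,+\infty]$.
\end{property}

\begin{proof}
See Appendix~\ref{app.round}.
\end{proof}

These two properties give our first main result.

\begin{theorem}\label{thm.gain}
\leavevmode
\begin{enumerate}
\item Consider any number of unrelated groups, each with at most $q$ tasks and with a noise covariance of condition number at most $\kappa$. For every kernel and every signal,
\[
G\leq(1+\kappa)\wedge38(q\kappa)^{1/3}.
\]
\item Under \eqref{HN}, where $q=2$ and $\kappa=n^{3/2}$, the kernel $K=I_n+\mathbf 1\mathbf 1\T$ gives $G\geq\kappa^{1/3}/310$.
\item Under \eqref{HN} and \eqref{HK}, $G\geq c_\beta\,n^{\frac12-\frac1{4\beta+1}}$, where $c_\beta>0$ depends only on $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first point, take any $M$ and apply Property~\ref{prop.round} to the contribution of each group to \eqref{eq.risk}.

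Next, Property~\ref{prop.example} gives $G\geq\sqrt n/(40+90r_K)$. If $K=I_n+\mathbf 1\mathbf 1\T$, take $\lambda=n^{-1/2}$. Then $1-w_1\leq n^{-1/2}$ and $w_i\leq n^{-1/2}$ for $i\geq2$, so that $r_K\leq3$. Under \eqref{HK}, we have $1-w_1\leq\lambda$ and $V(\lambda)\leq\lambda^{-1/2\beta}\int_0^\infty(1+x^{2\beta})^{-2}dx$. The choice $\lambda=n^{-2\beta/(4\beta+1)}$ gives $r_K=O(n^{1/(4\beta+1)})$.
\end{proof}

\begin{rem}
The risks of the three tasks are all counted in $\RMT$. The gain is therefore not obtained by moving the error to the artificial task.
\end{rem}

\begin{rem}
As in \cite{sab,solnon}, the squared error is not weighted by $\Sigma^{-1}$. Theorem~\ref{thm.gain} is about this estimator, and we make no claim on its whitened variants. In the next section $\Sigma=I_p$ and the distinction disappears.
\end{rem}

\section{Oracle risk for independent replicates}\label{sec.pool}

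We now suppose that \eqref{HK} holds and that $\Sigma=I_p$. A \emph{Gaussian group} is given by integers $n$, $q$ and matrices $S_1,\dots,S_n\in\mathcal S_q^{++}$. It consists of $q$ tasks whose coefficients $h_i\sim\mathcal N(0,S_i)$ are independent. We observe $m$ independent replicates of the group, for instance $m$ subjects on whom the same $q$ curves are measured. There are $p=qm$ tasks, and their risk matrix is $H(\lambda)\otimes I_m$, where $H$ is the risk matrix of one replicate.

Let $\RMT(m)$ be the multi-task oracle risk. The groupwise oracle risk is $\RMT(1)$, and $\RST$ does not depend on $m$. Block-diagonal matrices show that $m\mapsto m\RMT(m)$ is subadditive. Hence
\[
\RMT(\infty):=\lim_{m\to\infty}\RMT(m)=\inf_{m\geq1}\RMT(m).
\]
The Bayes estimator treats the replicates separately, so its risk does not depend on $m$. The ridge oracle behaves very differently.

\subsection{Which risk matrices can occur}

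The risk of ridge regression can have several local minima in $\lambda$, see for instance \cite{ta}. We need much more: the minimal values of $H$ can be prescribed exactly.

\begin{property}\label{prop.univ}
Let $\beta>1/2$ and $C_1,\dots,C_T\in\mathcal S_q$. There exist a Gaussian group of $q$ tasks, numbers $c$ and $\varepsilon>0$, and $\lambda_1,\dots,\lambda_T\in(0,+\infty)$ such that
\[
\forall t,\ H(\lambda_t)=cI_q+\varepsilon C_t
\qquad\text{and}\qquad
\forall\lambda>0,\ \exists t,\ H(\lambda)\succeq H(\lambda_t).
\]
If $2\beta$ is an integer and the $C_t$ are rational, all these objects can be chosen rational and can be computed from the $C_t$.
\end{property}

\begin{proof}
See Appendix~\ref{app.univ}.
\end{proof}

For such a group, replacing each parameter in \eqref{eq.risk} by a suitable $\lambda_t$ cannot increase the risk. It follows that, for every $m$,
\begin{equation}\label{eq.transfer}
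\RMT(m)=\frac cn+\frac{\varepsilon}{nq}\,\mathcal C_m,
\qquad
\RST=\frac cn+\frac{\varepsilon}{nq}\,\mathcal C_{\mathrm{ST}},
\end{equation}
where, the first minimum being over the resolutions $(P_1,\dots,P_T)$ of $\R^q\otimes\R^m$,
\[
\mathcal C_m=\frac1m\min\sum_{t=1}^T\tr\big(P_t(C_t\otimes I_m)\big),
\qquad
\mathcal C_{\mathrm{ST}}=\sum_{j=1}^q\min_t(C_t)_{jj}.
\]

\subsection{Encoding a graph in a group of tasks}

Let $\Gamma$ be a finite simple graph, with vertex set $\mathsf V$ and edge set $\mathsf E$. Following \cite{roberson}, a \emph{packing} in dimension $d$ is a family $(X_v)_{v\in\mathsf V}$ of projectors of $\R^d$ such that $X_uX_v=0$ for every edge $uv$. Its \emph{value} is $d^{-1}\sum_v\tr X_v$. For $d=1$, this is the size of an independent set. Given $\theta,\Lambda>0$, the following assumption is a robust way to say that no packing in dimension $d$ has a value above $\theta$:
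\begin{equation}\tag{$\mathrm H_\Gamma(d)$}\label{HG}
\text{for all projectors }(X_v)_{v\in\mathsf V}\text{ of }\R^d,\qquad
\sum_{v\in\mathsf V}\tr X_v\leq\theta d+\Lambda\sum_{uv\in\mathsf E}\tr(X_uX_v).
\end{equation}

\begin{property}\label{prop.graph}
From $\Gamma$ and rational $\theta,\Lambda>0$, one can compute an integer $q$ and a finite family of rational matrices $C_t\in\mathcal S_q$ such that $\mathcal C_{\mathrm{ST}}=-\theta$ and, for every $m$:
\begin{enumerate}
\item if $\Gamma$ has a packing of value $\alpha$ in dimension $m$, then $\mathcal C_m\leq-\alpha$;
\item if \eqref{HG} holds for every $d\leq m$, then $\mathcal C_m=-\theta$.
\end{enumerate}
\end{property}

\begin{proof}
See Appendix~\ref{app.graph}.
\end{proof}

We apply this to two families of graphs. Both are obtained from known results by standard arguments, which we give in Appendix~\ref{app.two}.

\begin{lemma}\label{lem.gleason}
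For every $m_0\geq3$ there exist $\Gamma$ and rational $\theta,\Lambda>0$ such that \eqref{HG} holds for all $d<m_0$, while $\Gamma$ has a packing of value larger than $\theta$ in dimension $m_0$.
\end{lemma}

\begin{lemma}\label{lem.halt}
From a Turing machine one can compute $\Gamma$ and rational $\theta,\Lambda>0$ with the following property. If the machine halts, $\Gamma$ has a packing of value $\theta+1/8$ in some dimension. Otherwise, \eqref{HG} holds for all $d$.
\end{lemma}

\subsection{When multi-task beats single-task}

\begin{theorem}\label{thm.threshold}
For every $\beta>1/2$ and every integer $m_0\geq2$, there is a Gaussian group such that
\[
\RMT(m)=\RST\quad\text{for }m<m_0,
\qquad
\RMT(m)<\RST\quad\text{for }m\geq m_0 .
\]
\end{theorem}

\begin{proof}
Let $m_0\geq3$. Lemma~\ref{lem.gleason}, Properties~\ref{prop.graph} and~\ref{prop.univ} and Equation~\eqref{eq.transfer} give the result for $m\leq m_0$. For larger $m$, use $m\RMT(m)\leq m_0\RMT(m_0)+(m-m_0)\RST$. For $m_0=2$, take as a group two replicates of the group obtained for $m_0=3$.
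\end{proof}

\begin{theorem}\label{thm.undec}
Let $2\beta\geq2$ be an integer. From a Turing machine one can compute a Gaussian group with rational covariances $S_1,\dots,S_n$, and a rational $\eta>0$, such that:
\begin{enumerate}
\item if the machine does not halt, then $\RMT(m)=\RST$ for every $m$;
\item if the machine halts, then $\RMT(\infty)\leq\RST-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply successively Lemma~\ref{lem.halt}, Property~\ref{prop.graph} and Property~\ref{prop.univ}. Equation~\eqref{eq.transfer} gives both points, with $\eta=\varepsilon/(8nq)$.
\end{proof}

\begin{cor}
Let $2\beta\geq2$ be an integer. For Gaussian groups with rational covariances:
\begin{enumerate}
\item it is undecidable whether $\RMT(m)<\RST$ for some $m$;
\item it is undecidable whether $\RMT(m)<\RMT(1)$ for some $m$, and the smallest such $m$ is bounded by no computable function of the group;
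\item no algorithm approximates $\RMT(\infty)$ within a prescribed accuracy.
\end{enumerate}
\end{cor}

\begin{proof}
The first and third points follow at once from Theorem~\ref{thm.undec}, whose groups have a rational $\RST$ given by \eqref{eq.transfer}. For a fixed $m$, a comparison between oracle risks is a first-order sentence over the reals, which is decidable \cite{tarski}. In particular one can test whether $\RMT(1)<\RST$, so an algorithm for the second question would answer the first. A computable bound on $m$ would provide such an algorithm.
\end{proof}

\begin{rem}\label{rem.det}
For a given $m$, the gain does not rely on the signal being random. Take $n'=nqm$ input points and the eigenvalues $n'i^{-2\beta}$, $i\leq n$, each repeated $qm$ times. On the $i$th eigenspace, take as coefficients the columns of $\sqrt{qm}\,S_i^{1/2}\otimes I_m$. The $m$ groups are now deterministic and are carried by disjoint sets of eigenvectors. The risk matrix is $qm\,H\otimes I_m$, so the three oracle risks are unchanged.
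\end{rem}

\begin{rem}
Theorems~\ref{thm.threshold} and~\ref{thm.undec} are about exact optimality. Their groups have a very large $n$, and we have no useful lower bound on their gain. By Theorem~\ref{thm.gain}, it is at most $2$.
\end{rem}

\section{Conclusion}

A form of Stein's paradox survives perfect calibration: the ridge oracle may couple groups of tasks that are independent.
\begin{itemize}
\item When the signal and noise covariances commute, this never helps.
\item When the noise is far from white, it can help by an unbounded factor. The largest gain has order $\kappa^{1/3}$ for groups of any fixed size $q\geq2$.
\item When the noise is white, the gain is at most $2$. Yet no computable criterion tells whether pooling independent replicates will ever improve on the single-task oracle, even if the law of the data is known exactly.
\end{itemize}
In particular, an oracle matrix that links two tasks is no evidence that they are related.

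\medskip

Three questions remain open. We do not know whether the factor $q^{1/3}$ can be removed from Theorem~\ref{thm.gain}. The supremum of the gain for white noise lies in $(1,2]$, and we have not identified it. Finally, the size of the group grows with the machine in Theorem~\ref{thm.undec}, and the problem might be decidable for a fixed $q$.

\appendix
\part*{Appendices}

\section{Proof of Property~\ref{prop.example}}\label{app.example}

Let $b=n^{-1/2}$. Then $h_1=(1,1/b,0)$, $h_n=(0,1,0)$, the other $h_i$ vanish, and $\Sigma=\operatorname{Diag}(1,b^3,b^3)$.

\paragraph{Groupwise oracle.}
The eigenvectors of the first block of $M$ can be written $v=(c,-s,0)$ and $v'=(s,c,0)$, with $c^2+s^2=1$ and $c^2\geq1/2$. Let $x=s/(bc)$. We use $V\geq w_1^2$, $V\geq nw_n^2$, and the identity $\min_w\{\alpha(1-w)^2+\alpha'w^2\}=\alpha\alpha'/(\alpha+\alpha')$. For every $\lambda$,
\begin{align*}
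v\T H(\lambda)v&\geq c^2\big[(1-x)^2(1-w_1)^2+w_1^2\big]\geq\frac12\,\frac{(1-x)^2}{1+(1-x)^2},\\
{v'}\T H(\lambda)v'&\geq c^2\big[(1-w_n)^2+x^2w_n^2\big]\geq\frac12\,\frac{x^2}{1+x^2}.
\end{align*}
One of $|x|$ and $|1-x|$ is at least $1/2$. Hence \eqref{eq.risk} is at least $1/10$.

\paragraph{Multi-task oracle.}
The vectors
\[
a_0=(1,-b,\sqrt b),\qquad a_1=(\sqrt b\,(1+b),\sqrt b,-1),\qquad a_2=(0,1,\sqrt b)
\]
are pairwise orthogonal and have norm at least $1$. Give their directions the parameters $+\infty$, $\lambda$ and $0$. Since $h_1\T a_0=0$, we have $a_0\T H(+\infty)a_0=b^2$. Next, $a_2\T H(0)a_2=nb^3(1+b)\leq2b$. Finally,
\[
(h_1\T a_1)^2=\frac{(1+b+b^2)^2}b\leq9bn,\qquad(h_n\T a_1)^2=b,\qquad a_1\T\Sigma a_1\leq6b .
\]
Thus \eqref{eq.risk} is at most $4b+9b\,[n(1-w_1(\lambda))^2+V(\lambda)]$. It remains to minimize over $\lambda$. \qed

\section{Proof of Property~\ref{prop.round}}\label{app.round}

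\subsection{Reduction to nested subspaces}

The map $V$ is a decreasing homeomorphism from $[0,+\infty]$ to $[0,n]$. The map $B\circ V^{-1}$ is continuous, nonincreasing for $\preceq$, and null at $n$. Thus $B(\lambda)=\nu([V(\lambda),n])$ for an atomless measure $\nu$ on $[0,n]$ with positive semidefinite values. For $s\geq0$, let
\[
W_s=\sum_{t:\,V(\lambda_t)>s}E_t .
\]
This is a nonincreasing step function, and
\begin{equation}\label{eq.layer}
\sum_t\tr\big(E_tH(\lambda_t)\big)=\int_0^n\tr\big((I-W_s)\,d\nu(s)\big)+v,
\qquad v:=\int_0^\infty\tr(W_s\Sigma)\,ds>0 .
\end{equation}
We may multiply the $E_t$ by $1-\epsilon$, add the matrix $\epsilon I$ with parameter $+\infty$, and let $\epsilon\to0$ at the end. We thus suppose that $I-W_s$ is invertible for all $s$. Let $O_s=(I-W_s)^{-1}-I$. This matrix is positive semidefinite and nonincreasing in $s$. Its eigenvalues are the $w/(1-w)$, where $w$ ranges over those of $W_s$.

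Let $s\mapsto\Pi_s$ be a nondecreasing, right-continuous function taking finitely many values, all of them projectors. Redefine it as $I$ for $s\geq n$ and as $0$ for $s<0$. Its jumps form a resolution, and we give the jump at $s$ the parameter $V^{-1}(s)$. By the same computation as in \eqref{eq.layer}, the cost of this resolution is at most
\[
\int_0^n\tr\big(\Pi_s\,d\nu(s)\big)+\int_0^\infty\tr\big((I-\Pi_s)\Sigma\big)\,ds .
\]
To prove the property with a factor $\rho$, it is therefore enough to find $\Pi_s$ such that
\begin{equation}\label{eq.goal}
\Pi_s\preceq\rho\,(I-W_s)\ \text{ for all }s,
\qquad\text{and}\qquad
\int_0^\infty\tr\big((I-\Pi_s)\Sigma\big)\,ds\leq\rho\,v .
\end{equation}
The first condition means $\|(I-W_s)^{-1/2}\Pi_s\|^2\leq\rho$, that is, $x\T O_sx\leq(\rho-1)\|x\|^2$ on the range of $\Pi_s$. The second one is invariant under a rescaling of $\Sigma$, so we suppose $\kappa^{-1}I\preceq\Sigma\preceq I$.

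\subsection{The factor $1+\kappa$}

We build the range $\mathcal D$ of $\Pi_s$ on the successive intervals where $W_s$ is constant, starting from $\{0\}$. We require the quadratic form of $O_s-\kappa I$ to be nonpositive on $\mathcal D$. This stays true when $s$ increases.

Suppose that $\dim\mathcal D$ is smaller than the number of negative eigenvalues of $O_s-\kappa I$. The span of the corresponding eigenvectors then contains some $z\neq0$ orthogonal to $(O_s-\kappa I)\mathcal D$. The form is negative at $z$, so $z\notin\mathcal D$, and it is nonpositive on $\mathcal D+\R z$. We enlarge $\mathcal D$ in this way as long as possible.

In the end, the codimension of $\mathcal D$ is at most the number of eigenvalues of $W_s$ that are at least $\kappa/(1+\kappa)$. Hence
\[
\tr\big((I-\Pi_s)\Sigma\big)\leq\frac{1+\kappa}\kappa\tr W_s\leq(1+\kappa)\tr(W_s\Sigma),
\]
and \eqref{eq.goal} holds with $\rho=1+\kappa$.

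\subsection{The factor $38(q\kappa)^{1/3}$}

Let $r=2(q\kappa)^{1/3}\geq2$ and $s_k=r^kv/q$ for $k=1,2,3$. We abbreviate $W_{s_k}$ and $O_{s_k}$ to $W_k$ and $O_k$. By monotonicity, $\tr(W_k\Sigma)\leq v/s_k$. In particular $\tr W_3\leq\kappa v/s_3=1/8$, so that $O_3\preceq I$.

Let $\Pi$ project on the span $\mathcal D$ of the eigenvectors of $O_1$ with eigenvalue at most $1$. Let $R$ project on the span of the eigenvectors of $O_2$ with eigenvalue larger than $r$. Comparing eigenvalues, and using $R\preceq O_2/r\preceq O_1/r$, we get
\begin{equation}\label{eq.four}
I-\Pi\preceq2W_1,\qquad R\preceq2W_2,\qquad\Pi R\Pi\preceq\frac2rW_1,\qquad\|R\Pi\|^2\leq\frac1r .
\end{equation}
Let $\Pi'$ project on $\mathcal D\oplus(\mathcal D^\perp\cap\ker R)$. We take $\Pi_s$ equal to $0$, $\Pi$, $\Pi'$ and $I$ on $[0,s_1)$, $[s_1,s_2)$, $[s_2,s_3)$ and $[s_3,\infty)$ respectively.

For $x\in\mathcal D$ and $x'\in\mathcal D^\perp\cap\ker R$,
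\[
\|O_2^{1/2}(x+x')\|\leq\|x\|+\sqrt r\,\|x'\|\leq\sqrt{1+r}\,\|x+x'\| .
\]
Thus the first condition in \eqref{eq.goal} holds, on all four intervals, with $\rho=2+r$.

The kernel of $R(I-\Pi)$ is the range of $\Pi'$, so $I-\Pi'$ projects on the range of $Z=(I-\Pi)R$. By \eqref{eq.four}, $Z\T Z=R-R\Pi R\succeq R/2$. The nonzero singular values of $Z$ are therefore at least $1/\sqrt2$, and
\[
I-\Pi'\preceq2ZZ\T=2(I-\Pi)R(I-\Pi)\preceq4R+4\Pi R\Pi\preceq8W_2+\frac8rW_1 .
\]
Consequently,
\[
\int_0^\infty\tr\big((I-\Pi_s)\Sigma\big)\,ds\leq qs_1+s_2\frac{2v}{s_1}+s_3\frac{16v}{s_2}=19rv .
\]
Since $2+r\leq19r$, \eqref{eq.goal} holds with $\rho=19r$. \qed

\section{Proof of Property~\ref{prop.univ}}\label{app.univ}

We look for a single task whose risk is almost constant over a wide range of parameters, and then perturb it. For an integer $N$ to be chosen, write $\lambda=N^{-2\beta}z/(1-z)$ with $z\in[0,1]$. Under \eqref{HK},
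\[
(1-w_i)^2=b_{(N/i)^{2\beta}}(z),\qquad\text{where}\quad b_a(z)=\frac{z^2}{(z+a(1-z))^2}.
\]
Let $\mathcal B$ be the span of the $b_a$ such that $a^{1/2\beta}$ is a positive rational. Given finitely many elements of $\mathcal B$, there is an integer $N_0$ with the following property. Whenever $N_0$ divides $N$ and $n\geq N_0N$, these elements are linear combinations of the $(1-w_i)^2$, $i\leq n$, and the values of their coefficients do not depend on $N$.

Let $z_t=t/(T+1)$ and $\delta(z)=\min_t|z-z_t|$. For a smooth function $g$, let $Jg=(g(z_t),g'(z_t))_{t\leq T}\in\R^{2T}$. By Taylor's formula, on any interval containing all the $z_t$,
\begin{equation}\label{eq.taylor}
Jg=0\quad\Longrightarrow\quad|g|\leq\tfrac12\,\delta^2\sup|g''| .
\end{equation}

\subsection{Interpolation by bias terms}

The map $a\mapsto b_a$ is smooth from $(0,+\infty)$ to $C^2[0,1]$. The closure of $\mathcal B$ in $C^2[0,1]$ thus contains every $b_a$, and then every derivative of this map at $a=1$. These are nonzero multiples of $z^2(1-z)^k$, $k\geq0$. So the closure contains all the polynomials divisible by $z^2$.

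By Hermite interpolation, the subspace $J(\mathcal B)$ is dense in $\R^{2T}$, hence equal to it. Fix a linear right inverse $\iota:\R^{2T}\to\mathcal B$ of $J$.

The polynomial $\pi(z)=\prod_t(z^2-z_t^2)^2$ satisfies $J\pi=0$ and is bounded below on $[0,1]$ by a positive multiple of $\delta^2$. Moreover $z^2$ divides $\pi-\pi(0)$. Take $g_0\in\mathcal B$ close to $\pi-\pi(0)$ in $C^2[0,1]$, and let $g=g_0+\iota J(\pi-\pi(0)-g_0)$. We apply \eqref{eq.taylor} to $g+\pi(0)-\pi$. If $g_0$ is close enough, we obtain constants $c_0>0$ and $c_1$ such that
\begin{equation}\label{eq.g}
g\in\mathcal B,\qquad J(g+c_1)=0,\qquad g+c_1\geq c_0\delta^2\ \text{ on }[0,1].
\end{equation}
Let $s=(2\beta-1)/(2\beta+1)\in(0,1)$. After multiplying $g$, $c_0$ and $c_1$ by a small positive number, the coefficients of $g$ are at most $s/4$ in absolute value. From now on, $N$ tends to infinity along the multiples of the integer $N_0$ associated with $g$ and with a basis of the range of $\iota$.

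\subsection{A task whose risk is almost constant}

Let $w(x)=1/(1+x^{2\beta})$ and $u=\lambda^{-1/2\beta}$, so that $w_i=w(i/u)$. Let
\[
\psi=s(1-w)^2+w^2-s=(1+s)w^2-2sw .
\]
We have $-xw'=2\beta w(1-w)$. Integrating by parts gives $\int_0^\infty w^2=(1-\frac1{2\beta})\int_0^\infty w$. With our choice of $s$, this yields $\int_0^\infty\psi=0$.

If $\chi$ is a polynomial in $w$ without constant term, the Euler--Maclaurin formula gives
\[
\sum_{i\geq1}\chi(i/u)=u\int_0^\infty\chi-\frac{\chi(0)}2+\int_0^\infty\Big(ux-\lfloor ux\rfloor-\frac12\Big)\chi'(x)\,dx .
\]
Since $\chi'$ is integrable, the last term is bounded, and it tends to $0$ as $u\to\infty$ by the Riemann--Lebesgue lemma. The function $-x\chi'$ is again a polynomial in $w$ without constant term. It has the same integral as $\chi$ and it vanishes at $0$. We can therefore differentiate twice, term by term, the function
\[
\Psi(u)=\frac{\psi(0)}2+\sum_{i\geq1}\psi(i/u).
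\]
We find that $\Psi$ is bounded and that $(u\frac d{du})^k\Psi\to0$ as $u\to\infty$, for $k=0,1,2$.

Fix an integer $L\geq4\sup|\Psi|$, let $i_0=\lceil\sqrt N\rceil$, and consider the function of $z$
\[
e_N=\frac{\psi(0)}2+\sum_{i=1}^n\psi(i/u)+L(1-w_{i_0})^2 .
\]
Let $\mathcal I=[\frac1{2T+2},1-\frac1{2T+2}]$. We choose $n\geq N_0N$ so large that $\sum_{i>n}\psi(i/u)$ has norm at most $1/N$ in $C^2(\mathcal I)$. We claim that
\begin{equation}\label{eq.e}
e_N\to0\ \text{ in }C^2(\mathcal I)\qquad\text{and}\qquad\liminf_{N\to\infty}\ \min_{[0,1]}e_N\geq0 .
\end{equation}

On $\mathcal I$, $\log u$ is the sum of $\log N$ and of a fixed smooth function of $z$, so $\Psi(u)\to0$ in $C^2(\mathcal I)$. Also $(1-w_{i_0})^2=b_a$ with $a\to\infty$, which tends to $0$ in $C^2(\mathcal I)$. This proves the first claim.

For the second, note that $\psi$ is first positive and then negative on $[0,\infty)$. So either all the terms with $i\leq n$ are nonnegative, or all the terms with $i>n$ are negative. In both cases, for $0<z<1$,
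\[
e_N\geq-|\Psi(u)|+L(1-w_{i_0})^2 .
\]
If $u\leq i_0$, then $w_{i_0}\leq1/2$ and the right-hand side is nonnegative. Otherwise it is at least $-\sup_{u\geq i_0}|\Psi(u)|$, which tends to $0$. The endpoints follow by continuity.

\subsection{Conclusion of the proof}

Let $c=ns-\psi(0)/2-c_1$ and $r=c+(g+c_1)+(e_N-\iota Je_N)$. By the definition of $\psi$,
\[
r=V+s\sum_{i=1}^n(1-w_i)^2+L(1-w_{i_0})^2+g-\iota Je_N=V+\sum_{i=1}^ns_i(1-w_i)^2
\]
for some coefficients $s_i$. By \eqref{eq.e}, $Je_N\to0$, so that all the $s_i$ are at least $s/2$ for large $N$. Furthermore, $r(z_t)=c$ for all $t$.

On $\mathcal I$, \eqref{eq.taylor} and \eqref{eq.e} give $|e_N-\iota Je_N|\leq o(1)\,\delta^2$. Outside $\mathcal I$, we have $\delta\geq1/(2T+2)$, while $e_N-\iota Je_N\geq-o(1)$. With \eqref{eq.g}, we can thus fix $N$ such that $s_i\geq s/2$ for all $i$ and
\[
r\geq c+\tfrac12c_0\delta^2\quad\text{on }[0,1].
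\]

Let $\ell_t$ be the element of the range of $\iota$ that equals $1$ at $z_t$, vanishes at the other $z_{t'}$, and has a null derivative at all these points. The function $\Delta=\sum_t\ell_tC_t$ satisfies $\|\Delta(z)-C_t\|\leq c_2(z-z_t)^2$ for some $c_2$ and all $z,t$. Set
\[
H=rI_q+\varepsilon\Delta=VI_q+\sum_{i=1}^n(1-w_i)^2S_i,\qquad S_i=s_iI_q+O(\varepsilon).
\]
Choose $\varepsilon>0$ so small that the $S_i$ are positive definite and $\varepsilon c_2\leq c_0/2$. Then $H$ is the risk matrix of a Gaussian group. It equals $cI_q+\varepsilon C_t$ at $z_t$, and it dominates this value at every $z$ to which $z_t$ is closest. This proves the first statement.

If $2\beta$ is an integer, the generators of $\mathcal B$ and $e_N$ are rational functions of $z$ with rational coefficients. We can then choose $\iota$, $g_0$, the scaling of $g$ and $\varepsilon$ rational, so a rational solution exists when the $C_t$ are rational. Whether a rational candidate $(n,(S_i),c,\varepsilon,(\lambda_t))$ is a solution is a first-order sentence over the reals, which is decidable \cite{tarski}. A solution is found by enumeration. \qed

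\section{Proof of Property~\ref{prop.graph}}\label{app.graph}

\subsection{The matrices}

Let $q=2(|\mathsf V|+|\mathsf E|)+1$, and assign distinct coordinates of $\R^q$ to the vertices and to the edges. To a vertex $v$ we associate the indicator vector of $v$ and of its incident edges. Two distinct vertices have orthogonal vectors if and only if they are not adjacent.

We apply to these vectors the reflection $I_q-\frac2q\mathbf 1\mathbf 1\T$. It subtracts a number of $(0,1)$ from all the coordinates, which therefore become nonzero. Let $x_v$ be the resulting vectors, normalized. For $j\in\{1,\dots,q\}$, let $x_j$ be the $j$th canonical vector. We let $\omega$ range over the disjoint union of $\mathsf V$ and $\{1,\dots,q\}$.

Let $\zeta\in(0,1]$ be the smallest nonzero value of $(x_\omega\T x_{\omega'})^2$, and $L=2\theta+(5|\mathsf V|+12\Lambda|\mathsf E|)/\zeta$. Our matrices are
\[
C_0=0,\qquad C_v=L(I_q-x_vx_v\T)-I_q,\qquad C_j=L(I_q-x_jx_j\T)-\frac\theta qI_q .
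\]
They are rational. The diagonal entries of $C_v$ are at least $L\zeta-1\geq0$. Hence $\mathcal C_{\mathrm{ST}}=-\theta$, and $\mathcal C_m\leq-\theta$ for every $m$.

If $(X_v)$ is a packing in dimension $m$, the projectors $P_v=x_vx_v\T\otimes X_v$ have null pairwise products. Take $P_j=0$ and $P_0=I-\sum_vP_v$. This resolution costs $-\sum_v\tr X_v$, which proves the first point.

\subsection{Optimality of the single-task oracle}

Let $(P_0,(P_\omega))$ be any resolution of $\R^q\otimes\R^m$. Consider the isometries $U_\omega=x_\omega\otimes I_m$ and set
\[
Q_\omega=U_\omega\T P_\omega U_\omega,\qquad
e_\omega=\tr P_\omega-\tr Q_\omega=\|(I-U_\omega U_\omega\T)P_\omega\|_F^2,\qquad
e=\sum_\omega e_\omega .
\]
We have $0\preceq Q_\omega\preceq I_m$. The cost of the resolution is
\begin{equation}\label{eq.cost}
Le-\sum_v\tr P_v-\frac\theta q\sum_j\tr P_j ,
\end{equation}
and we must show that it is at least $-\theta m$.

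Let $\omega\neq\omega'$. As $U_\omega\T U_{\omega'}=(x_\omega\T x_{\omega'})I_m$ and $P_\omega P_{\omega'}=0$,
\[
(x_\omega\T x_{\omega'})\,P_\omega U_\omega U_{\omega'}\T P_{\omega'}
=-P_\omega(I-U_{\omega'}U_{\omega'}\T)P_{\omega'}-P_\omega(I-U_\omega U_\omega\T)U_{\omega'}U_{\omega'}\T P_{\omega'} .
\]
Taking squared Frobenius norms gives $(x_\omega\T x_{\omega'})^2\tr(Q_\omega Q_{\omega'})\leq2(e_\omega+e_{\omega'})$. Hence
\begin{equation}\label{eq.almost}
\tr(Q_\omega Q_{\omega'})\leq2e/\zeta
\end{equation}
whenever $\omega\omega'$ is an edge, and whenever $\omega\in\mathsf V$ and $\omega'\in\{1,\dots,q\}$.

Choose $j$ so that $k=\tr P_j$ is the largest. Let $R$ project on the eigenvectors of $Q_j$ with eigenvalue at least $1/2$, and let $d=m-\tr R$. Since $Q_j$ has rank at most $k$, we have $k-e_j=\tr Q_j\leq\tr R+\frac12(k-\tr R)$. Therefore
\begin{equation}\label{eq.diag}
\frac\theta q\sum_{j'}\tr P_{j'}\leq\theta k\leq\theta(m-d)+2\theta e .
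\end{equation}

Since $R\preceq2Q_j$, \eqref{eq.almost} gives $\tr(RQ_v)\leq4e/\zeta$ for every vertex $v$. Let $X_v=(I-R)Q_v(I-R)$, seen as an operator on the $d$-dimensional space $\ker R$. Then
\[
\tr P_v=\tr X_v+\tr(RQ_v)+e_v\leq\tr X_v+5e/\zeta ,
\]
and, for every edge $uv$,
\[
\tr(X_uX_v)=\|Q_u^{1/2}(I-R)Q_v^{1/2}\|_F^2\leq2\tr(Q_uQ_v)+2\tr(RQ_u)\leq12e/\zeta .
\]
Both sides of \eqref{HG} are affine in each $X_v$, and every $0\preceq X\preceq I$ is a convex combination of projectors. So \eqref{HG} applies to our $X_v$, trivially so if $d=0$. It yields
\[
\sum_v\tr P_v\leq\theta d+(5|\mathsf V|+12\Lambda|\mathsf E|)\,e/\zeta .
\]
With \eqref{eq.diag} and the value of $L$, this shows that \eqref{eq.cost} is at least $-\theta m$. \qed

\section{Two families of graphs}\label{app.two}

\subsection{Proof of Lemma~\ref{lem.gleason}}

We combine Gleason's theorem with a compactness argument, as in \cite{pitowsky}.

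\begin{cited}[Gleason \cite{gleason}]
Let $k\geq3$. A nonnegative function on the unit sphere of $\R^k$ that has the same sum over all orthonormal bases is the restriction of a quadratic form.
\end{cited}

Let $0<d<m_0$. No function from the unit sphere of $\R^{m_0}$ to $\{0,\dots,d\}$ has sum $d$ over every orthonormal basis. Indeed it would be continuous, hence constant, hence equal to $d/m_0$. The functions with values in $\{0,\dots,d\}$ form a compact set for the product topology, and each basis imposes a closed condition. So finitely many bases already exclude all of them. Let $\mathcal X$ be a finite set of bases that does so for every $0<d<m_0$.

The vertices of $\Gamma$ are the pairs $(x,a)$, where $x\in\mathcal X$ and $a$ is a vector of $x$. Two vertices $(x,a)$ and $(x',a')$ are adjacent when $a\perp a'$. Let $\theta=|\mathcal X|-1/m_0$. The projectors $X_{x,a}=aa\T$ form a packing of value $|\mathcal X|>\theta$ in dimension $m_0$.

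Consider a packing in dimension $d<m_0$. For every $x$, we have $\sum_{a\in x}X_{x,a}\preceq I_d$. Suppose that equality holds for all $x$. If $a$ belongs to two bases $x$ and $x'$, then $X_{x,a}X_{x',a'}=0$ for all $a'\neq a$, so that $X_{x,a}\preceq X_{x',a}$. By symmetry, these projectors are equal. Then $a\mapsto\tr X_{x,a}$ is well defined and has sum $d$ over every basis of $\mathcal X$, which is excluded. Hence $\sum_v\tr X_v\leq|\mathcal X|d-1\leq\theta d$.

The families of projectors of $\R^d$ with $\sum_v\tr X_v>\theta d$ form a compact set, because the traces are integers. None of them is a packing, so $\sum_{uv\in\mathsf E}\tr(X_uX_v)$ has a positive minimum on this set. Thus \eqref{HG} holds for all $d<m_0$ once $\Lambda$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem.halt}}

A \emph{game} consists of finite sets $\mathcal X$ and $\mathcal A$, a rational probability $\mu$ on $\mathcal X^2$ and a map $D:\mathcal X^2\times\mathcal A^2\to\{0,1\}$. A \emph{strategy} consists of an integer $d$ and, for each $x\in\mathcal X$, of a resolution $(E_{x,a})_{a\in\mathcal A}$ of $\mathbb C^d$. With $\tau=d^{-1}\tr$, its value is
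\[
\sum_{x,y}\mu(x,y)\sum_{a,b}D(x,y,a,b)\,\tau(E_{x,a}E_{y,b}).
\]

\begin{cited}[{Ji et al.\ \cite{mipre}; in this form, \cite[Theorem 1.1]{bcv}}]
From a Turing machine one can compute a game with the following property. If the machine halts, some strategy has value $1$. Otherwise, every strategy has value at most $1/2$.
\end{cited}

We use a variant of the game graph of \cite{mrv}. A finer gap-preserving reduction is given in \cite{mss}, but any computable gap is enough here.

Call $(x,y,a,b)$ \emph{losing} if $\mu(x,y)>0$ and $D(x,y,a,b)=0$. The vertices of $\Gamma$ are the pairs $(x,a)$ such that $(x,x,a,a)$ is not losing. Two distinct vertices $(x,a)$ and $(y,b)$ are adjacent if $x=y$, or if one of $(x,y,a,b)$ and $(y,x,b,a)$ is losing. We write $\mathcal A=\{1,\dots,k\}$ and set
\[
\theta=|\mathcal X|-\tfrac18,\qquad\Lambda_0=2|\mathcal X|k^25^k,\qquad\Lambda=2\Lambda_0^2 .
\]

\paragraph{The machine halts.}
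In a strategy of value $1$, $E_{x,a}E_{y,b}=0$ for every losing quadruple. In particular $E_{x,a}=0$ if $(x,a)$ is not a vertex. Identifying $\mathbb C^d$ with $\R^{2d}$, we obtain a packing of value $|\mathcal X|=\theta+1/8$.

\paragraph{The machine does not halt.}
Let $(X_v)$ be projectors of $\R^d$, and put $X_{x,a}=0$ if $(x,a)$ is not a vertex. Let $\|Z\|_\tau^2=\tau(Z\T Z)$ and $\delta^2=\sum_{uv\in\mathsf E}\tau(X_uX_v)$. Then $\|X_uX_v\|_\tau\leq\delta$ for every edge.

For each $x$, we orthogonalize the $X_{x,a}$ one after the other, as in \cite{kps}. Let $\Pi=\sum_{b<a}E_{x,b}$ and $Z=(I-\Pi)X_{x,a}(I-\Pi)$. Let $E_{x,a}$ project on the eigenvectors of $Z$ with eigenvalue at least $1/2$, so that $E_{x,a}\Pi=0$. This projector minimizes $\|Z-P\|_\tau^2=\tau(Z^2)+\tau(P(I-2Z))$ among all projectors $P$. Hence
\[
\|E_{x,a}-X_{x,a}\|_\tau\leq2\|Z-X_{x,a}\|_\tau\leq4\|\Pi X_{x,a}\|_\tau\leq4\sum_{b<a}\big(\|E_{x,b}-X_{x,b}\|_\tau+\delta\big).
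\]
By induction, $\|E_{x,a}-X_{x,a}\|_\tau+\delta\leq5^{a-1}\delta$. Note also that $E_{x,a}=0$ if $(x,a)$ is not a vertex.

A losing quadruple either involves a pair that is not a vertex, or corresponds to an edge. In both cases $\tau(E_{x,a}E_{y,b})\leq\|E_{x,a}E_{y,b}\|_\tau\leq5^k\delta$. Let $R_x=I-\sum_aE_{x,a}$. Adding $R_x$ to $E_{x,1}$ for every $x$ gives a strategy. For each $(x,y)$, the losing quadruples have total weight at most $\tau(R_x)+\tau(R_y)+k^25^k\delta$ under this strategy. Since its value is at most $1/2$,
\[
\tfrac12\leq2\sum_x\tau(R_x)+k^25^k\delta .
\]
We conclude that
\[
\sum_v\tau(X_v)\leq|\mathcal X|-\sum_x\tau(R_x)+|\mathcal X|k5^k\delta
\leq|\mathcal X|-\tfrac14+\Lambda_0\delta
\leq\theta+\Lambda\delta^2 ,
\]
where the last step uses $\Lambda_0\delta\leq\frac18+2\Lambda_0^2\delta^2$. Multiplying by $d$ gives \eqref{HG}. \qed

\end{document}
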